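# Source Location and External Network Problems Define the Same Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a posi-modular function f and a modulotone function r on a finite set, the transversal problem asks for a smallest set that meets every X with f(X) < r(X). Ishii and Makino showed that a greedy algorithm solves it when r is π-monotone, the model case being source location in undirected networks. We ask how restrictive this case is if the network may be changed.

We consider three problems on networks in which one vertex is a source in advance: undirected source location with arbitrary demands, the undirected external network problem with arbitrary pairwise demands, and directed source location with one uniform demand for incoming flow. We prove that an instance of any of them, with n vertices and m edges, can be converted in polynomial time into an instance of either of the others. The new instance has the same vertices, O(m+n) edges, the same feasible sets and the same fractional solutions. In particular, an external network instance, whose requirement need not be π-monotone, becomes a source location instance after O(n) edges are added.

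We also prove the converse of the basic tree theorem of Ishii and Makino, and show that undirected source location realizes the transversal problem of every tree hypergraph when auxiliary vertices are allowed.

## 1. Introduction

Let f and r be set functions on a finite set V. We are concerned with the transversal problem

  Minimize |R| subject to f(X) ≥ r(X) for all nonempty X ⊆ V − R,  R ⊆ V,  (1)

and with its fractional version

  Minimize x(V) subject to f(X) + x(X) ≥ r(X) for all nonempty X ⊆ V,  x : V → ℝ₊.  (2)

Three network problems of the form (1) are known to be polynomially solvable. Tamura et al. [15] solved undirected source location with arbitrary demands by scanning the vertices in order of demand; see also [1]. For directed source location with uniform demands, Ito et al. [10] proved a min-max theorem, and polynomial algorithms were given in [2, 8]. The external network problem [7] with arbitrary pairwise demands was solved by Sakashita et al. [14]. They showed that, for posi-modular f and modulotone r, the minimal violated sets are subtrees of a common tree, and their algorithm scans this tree from the leaves.

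Ishii and Makino [9] related the first and the last of these algorithms. They introduced π-monotone requirements, and proved that for these the tree can be chosen to increase toward its root along the permutation π. Hence the algorithm of [15] is a special case of that of [14]. They also gave an external network requirement that is not π-monotone.

This makes undirected source location look like the most special of these problems. Is it? Being π-monotone is a property of r, whereas the solutions depend on r − f. We therefore ask which solution sets can be obtained from a π-monotone requirement when f may be changed, and whether f can then still be the cut function of a network.

We show that, with one vertex designated as a source in advance, **the three network problems have exactly the same feasible regions**, both in (1) and in (2) (Theorem 2.3). The directed problem here has a demand for incoming flow only. The conversions take polynomial time and keep the vertex set. They therefore preserve every objective function and every side constraint on R or x. For example, the three minimum-cost problems have the same approximability as a function of the number of vertices.

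For Problem (1) we obtain two further results. The necessary condition of [9] on the minimal violated sets of a π-monotone system is also sufficient (Theorem 3.2). Moreover, any tree hypergraph that is given by maximum flow tests and a basic tree reduces to an undirected source location instance of linear size with auxiliary vertices (Theorem 5.1). Consequently every run of the algorithm of [14] is reproduced by a run of the algorithm of [15], which reverses the inclusion found in [9].

Several ingredients have precedents. Frank [5] showed that the degree vectors in undirected local and in directed uniform edge-connectivity augmentation form contra-polymatroids. This places such polyhedra in a common larger class, but does not convert one kind of network into another. Nagamochi and Ibaraki [11] gave a laminar description in the undirected uniform case. The representation of quadratic functions by cuts is due to Picard and Ratliff [12], and set cover was encoded in undirected source location in [13]. Lemma 4.2(ii) below parallels the closure of Steiner extreme sets under union [3], and our cluster hierarchy is essentially the ancestor tree of [4]. Apart from the evident inclusion of source location in the external network problem, we know of no earlier conversion among the three problems that preserves their solutions.

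Section 2 gives definitions and states the main theorem. Section 3 realizes quadratic functions on subtrees by networks. Section 4, which contains most of the work, shows that pairwise demands can be replaced by such a function. Section 5 treats general tree hypergraphs, and Section 6 concludes.

## 2. Preliminaries

Let n = |V| and V⁺ = V ∪ {s}, where s ∉ V. We write [A] for 1 or 0 according as the statement A is true or false. Edges are regarded as two-element sets. An edge *leaves* X if exactly one of its ends is in X. A set X *splits* C if X ∩ C ≠ ∅ and C ⊄ X. Input numbers are rational.

Let T be a tree on V⁺, rooted at s. A *subtree* is a nonempty subset of V that induces a connected subgraph of T. Its *top* is its vertex nearest to s. We denote by T(v) the set of descendants of v, including v.

A tree is a *basic tree* for a family ℰ if every member of ℰ is connected in it, and ℰ is then a *tree hypergraph*. A rooted basic tree on V is extended to V⁺ by making s the parent of its root. A family is *Sperner* if no member contains another.

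### 2.1 Posi-modular Systems

A function f is *submodular* if f(X) + f(Y) ≥ f(X∩Y) + f(X∪Y) for all X and Y. It is *posi-modular* if f(X) + f(Y) ≥ f(X−Y) + f(Y−X) for all X and Y. Cut functions of undirected graphs and hypergraphs have both properties.

A function r is *modulotone* if each nonempty X has an element v such that r(Y) ≥ r(X) whenever v ∈ Y ⊆ X. For a bijection π : V → {1,…,n}, it is *π-monotone* if it can be written as r(X) = max{p(v,U) | v ∈ X ⊆ V − U}, where, for u, v ∉ U, p(u,U) ≥ p(v,U) holds exactly when π(u) ≥ π(v).

Define the *deficiency* by h(X) = r(X) − f(X) for nonempty X ⊆ V, and h(∅) = 0. A set X is *deficient* if h(X) > 0, and 𝒲(f,r) is the family of minimal deficient sets.

**Theorem 2.1.** Let f be posi-modular and r modulotone, with f(∅) ≥ r(∅).

(i) [14] 𝒲(f,r) is a tree hypergraph.

(ii) [9] If r is π-monotone, then 𝒲(f,r) has a rooted basic tree on V in which π(u) < π(v) whenever u is a child of v. □

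We call a tree as in (ii) *π-increasing*. The algorithms of [14] and [15] both start from R = V, scan the vertices, and delete each one whose deletion leaves R feasible. The former always scans a leaf of the unscanned part of a basic tree. The latter scans in increasing order of demand.

Feasible solutions of (2) are called *covers*. A set R is feasible for (1) if and only if some cover vanishes outside R. Thus two systems with the same covers have the same feasible sets.

Call a nonempty X ⊆ V *essential* if h(X) > h(Y) for every proper subset Y of X. A deficient set X contains an essential set Y with h(Y) ≥ h(X), namely a minimal maximizer of h among its subsets. Hence x ≥ 0 is a cover if and only if x(X) ≥ h(X) for all essential X.

### 2.2 Three Network Problems

For a capacitated undirected graph G on V⁺, let f_G be its cut function. For a capacitated digraph D, let ρ_D(X) be the total capacity of the arcs entering X. We consider the following systems, where ∅ ≠ X ⊆ V.

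- **Source location (SL):** f = f_G and r(X) = max{d₁(v) | v ∈ X}, for d₁ : V → ℝ₊.
- **External network (EN):** f = f_G and r(X) = max{d₂(u,v) | u ∈ X, v ∈ V⁺ − X}, for a symmetric d₂ : V⁺ × V⁺ → ℝ₊.
- **Directed source location (DSL):** f = ρ_D for a digraph D on V⁺, and r(X) = k for a constant k ≥ 0.

In SL and DSL, a set R is feasible when R ∪ {s} can send the demanded flow to each single vertex. In EN, it is feasible when all pairwise demands are met after R ∪ {s} is contracted.

The usual versions without s are obtained by making s isolated and giving it no demand. Conversely, an SL instance becomes a usual one on V⁺ if s is given a demand exceeding its degree and all other demands. This forces s into every solution.

A nonempty vertex set X of a digraph D is *in-solid* if ρ_D(Y) > ρ_D(X) for all nonempty Y ⊊ X. It is *out-solid* if it is in-solid in the reverse digraph.

**Theorem 2.2** (Bárász, Becker and Frank [2]). The in-solid and out-solid sets of a capacitated digraph together form a tree hypergraph, and a basic tree for it can be computed in polynomial time. □

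Our main result is the following.

**Theorem 2.3.** Given an instance of SL, EN or DSL on V⁺ with m edges or arcs, one can compute in polynomial time an instance of each of the other two problems, on V⁺ and with O(m+n) edges or arcs, that has the same covers and the same feasible sets. In the conversion from EN to SL, the new network consists of the given one and O(n) additional edges.

## 3. Networks for Quadratic Functions on Subtrees

Fix a tree T on V⁺. We call g : 2^V → ℝ *T-quadratic* if

  g(X) = Σ_{v∈X} μ(v) + Σ_{{u,v}⊆X} γ(uv),

where γ(uv) ≥ 0 for every pair uv that is not an edge of T. The other coefficients may have either sign. Let ‖g‖ be the sum of the absolute values of the coefficients.

**Lemma 3.1.** Let g be T-quadratic with t nonzero coefficients. One can construct in polynomial time an SL instance and a DSL instance on V⁺, each with O(n+t) edges or arcs, whose deficiencies satisfy

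  h(X) = g(X) if X is a subtree, and h(X) ≤ 0 otherwise.  (3)

If π(u) < π(v) whenever u is a child of v ∈ V, then d₁ can be chosen strictly increasing in π.

*Proof.* Let M = ‖g‖ + 1. Choose numbers β(v) ≥ M for v ∈ V, and put σ(v) = β(T(v)). Let N₀ be the network that joins each v ∈ V to s with capacity β(v), and to its parent with capacity σ(v).

For a subtree X with top v, the set T(v) is partitioned into X and the sets T(y) with y ∉ X and the parent of y in X. Hence f_{N₀}(X) = 2σ(v). No edge of N₀ joins two components of T[X]. Thus, for an arbitrary X ⊆ V whose components have tops v₁,…,v_c,

  f_{N₀}(X) = 2σ(v₁) + … + 2σ(v_c).

Next, we have

  −g(X) = Σ_{uv leaves X} γ(uv)/2 − Σ_{v∈X} ( μ(v) + Σ_u γ(uv)/2 ).

This is a cut function on V⁺ with signed capacities. Negative capacities occur only on edges of T and on edges at s, and their absolute values are at most ‖g‖. Therefore f_{N₀} − g is the cut function of a network N with nonnegative capacities.

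Put d₁ = 2σ, which increases from child to parent. The instance (N,d₁) has deficiency

  g(X) + max_i 2σ(v_i) − Σ_i 2σ(v_i).

This equals g(X) if c = 1, and is at most ‖g‖ − 2M < 0 if c ≥ 2.

For DSL, let k = max d₁. Replace each edge of N by two opposite arcs of the same capacity, and add an arc of capacity k − d₁(v) into each v ∈ V from its parent. The deficiency is

  k − Σ_i (k − d₁(v_i)) − f_N(X) ≤ max_i d₁(v_i) − f_N(X),

with equality if c = 1. So (3) holds again.

We may take β ≡ M. For the last assertion, take β(v) = 2^{π(v)}M instead. Then 2^{π(v)}M ≤ σ(v) < 2^{π(v)+1}M. □

A first consequence is the converse of Theorem 2.1(ii).

**Theorem 3.2.** For a Sperner family ℰ of nonempty subsets of V and a permutation π, the following are equivalent.

(a) ℰ has a π-increasing basic tree.

(b) ℰ = 𝒲(f,r) for a posi-modular f and a π-monotone r with f(∅) ≥ r(∅).

(c) ℰ = 𝒲(f,r), where f is the cut function of a capacitated hypergraph on V⁺ and r(X) = max{d₁(v) | v ∈ X}, with r(∅) = 0 and d₁ strictly increasing in π.

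*Proof.* Taking p(v,U) = d₁(v) shows that (c) implies (b). Theorem 2.1(ii) shows that (b) implies (a).

Let T be a tree as in (a), and define the T-quadratic function

  g(X) = Σ_{E∈ℰ} ( |X∩E| − the number of edges of T inside X∩E ).

If X is a subtree, each X∩E is empty or a subtree, so g(X) counts the members of ℰ that meet X. Take (N,d₁) from Lemma 3.1, and add each member of ℰ to N as a hyperedge of capacity 1. The deficiency of a subtree X is now the number of members of ℰ contained in X, and no set other than a subtree is deficient. Hence the minimal deficient sets are the members of ℰ. □

## 4. The External Network Problem

In this section (G,d₂) is an EN instance and f = f_G. Let T be a Gomory–Hu tree of G [6]. Thus T is a tree on V⁺, computable in polynomial time, with edge weights w satisfying two conditions:

- Each *side* A of an edge e, that is, each component of T − e, has f(A) = w(e).
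- Every set X ⊆ V⁺ that e leaves has f(X) ≥ w(e).

**Theorem 4.1.** Every essential set is a subtree of T. Moreover, one can compute in polynomial time a T-quadratic function g with O(n) nonzero coefficients such that g(X) ≤ r(X) for every subtree X, with equality for every essential X.

The requirement of an essential set need not be determined by its top, whatever tree is used. For example, let V = {u,v}, let uv have capacity 3, and let d₂(u,v) = 4 and d₂(u,s) = 3 be the only demands. Then {u}, {v} and {u,v} are all essential, with requirements 4, 4 and 3.

We will partition the essential sets into O(n) classes. Within each class the requirement grows with the set, and each increase is signalled by the presence of one vertex. We prepare this in a series of lemmas.

### 4.1 Essential Sets and Clusters

We use the fact [5] that, for all X and Y, at least one of the following holds:

  r(X) + r(Y) ≤ r(X∩Y) + r(X∪Y),  r(X) + r(Y) ≤ r(X−Y) + r(Y−X).  (4)

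Here r(∅) = 0.

**Lemma 4.2.** Let X and Y be essential sets with X ∩ Y ≠ ∅.

(i) r(X−Y) + r(Y−X) < r(X) + r(Y).

(ii) X ∪ Y is essential.

*Proof.* We have h(X−Y) + h(Y−X) < h(X) + h(Y). Adding the posi-modular inequality for f gives (i).

Thus the first inequality of (4) holds, and submodularity gives h(X∪Y) ≥ h(X) + h(Y) − h(X∩Y). So, for any two essential sets that meet,

  h(X∪Y) > h(X) unless Y ⊆ X.  (5)

For (ii), assume that neither set contains the other. Let Z be a minimal maximizer of h among the subsets of X∪Y. By (5), h(Z) > max{h(X), h(Y)}. Hence Z is essential and is contained in neither X nor Y, so it meets both. By (5) and the maximality of h(Z), it contains both. □

Fix a strict order on the unordered pairs of vertices that refines the order by d₂, and use the word *higher* for it. For nonempty X ⊆ V, the *leading pair* of X is the highest pair with exactly one vertex in X. We write it as (a_X, b_X) with a_X ∈ X. Then r(X) = d₂(a_X, b_X).

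Likewise, fix a strict order on the edges of T that refines the order by w, and use the word *heavier* for it. Until the end of the proof of Theorem 4.1, all edges are edges of T.

**Lemma 4.3.** Let X be essential.

(i) X is a subtree.

(ii) Let e ⊆ X be an edge, let e′ be a heavier edge leaving X, and let A be the side of e that does not contain e′. Then r(X∩A) < r(X). In particular, a_X ∉ A.

*Proof.* (i) Otherwise the path from a_X to some vertex of X passes through a vertex v ∉ X. Let e be the edge by which it enters v, and let A be the side of e containing v. Since e leaves A − X, we have f(A−X) ≥ w(e) = f(A). Posi-modularity gives f(X−A) ≤ f(X). Also r(X−A) ≥ r(X), because a_X ∈ X − A. As X − A ⊊ X, this contradicts essentiality.

(ii) Since e′ leaves X∪A, we have f(X∪A) ≥ w(e′) ≥ f(A). Submodularity gives f(X∩A) ≤ f(X). Since X∩A ⊊ X, we also have h(X∩A) < h(X), and the claim follows. □

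For an edge e, let C(e) be the vertex set of the component containing e in the forest formed by e and all heavier edges. The sets C(e) and the singletons of V⁺ are the *clusters*. They form a laminar family of 2n+1 sets. Deleting e divides C(e) into two clusters, its *halves*. Every edge inside a cluster is heavier than every edge leaving it. Each cluster other than V⁺ is a half of exactly one C(e).

The *core* K(X) of an essential set X is the largest cluster K with a_X ∈ K ⊆ X.

**Lemma 4.4.** Let X be essential.

(i) Every cluster split by X contains a_X.

(ii) If u and v are distinct vertices of X with d₂(u,v) ≥ r(X), then X contains the smallest cluster containing u and v.

(iii) K(X) and X have the same leading pair.

*Proof.* (i) If X splits C, some edge e′ ⊆ C leaves X. If a_X ∉ C, the path from a_X to X∩C contains an edge e ⊆ X that leaves C. Then e′ is heavier than e, and a_X lies on the side of e away from e′. This contradicts Lemma 4.3(ii).

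(ii) The cluster in question is C(e), where e ⊆ X is the lightest edge on the path from u to v. If X splits C(e), then an edge heavier than e leaves X. The set X∩A of Lemma 4.3(ii) contains exactly one of u and v. So r(X∩A) ≥ r(X), a contradiction.

(iii) The core contains a_X and not b_X. Suppose that a higher pair has u ∈ K(X) and v ∉ K(X). Then v ∈ X, and (ii) gives a cluster inside X that properly contains K(X). This is impossible. □

We say that an edge e *points to* a half C of C(e) if some essential set contains e and splits C. Thus, if e does not point to C, every essential set containing e contains C.

**Lemma 4.5.** No edge points to both halves of its cluster.

*Proof.* Let C₁ and C₂ be the halves of C(e), and let A_i ⊇ C_i be the sides of e. Suppose that, for i = 1, 2, an essential set X_i contains e and splits C_i. Let (a_i,b_i) be its leading pair. By Lemma 4.4(i), a_i ∈ C_i and X_i contains the other half. Hence a₁, a₂ ∈ X₁∩X₂. We may assume r(X₁) ≥ r(X₂).

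Some edge e′ ⊆ C₂ leaves X₂, and it is heavier than e. Lemma 4.3(ii) gives r(X₂∩A₁) < r(X₂) ≤ r(X₁). Since a₁ ∈ X₂∩A₁, it follows that b₁ ∈ X₂∩A₁. Thus r(X₂−X₁) ≥ r(X₁). By Lemma 4.2(i), r(X₁−X₂) < r(X₂), and therefore b₂ ∉ X₁.

Put U = X₁∪A₂, Y₁ = X₁∩A₂ and Y₂ = X₂ − U. The set Y₁ contains a₂ but not b₂, and Y₂ contains b₁ but not a₁. Hence

  r(Y₁) + r(Y₂) ≥ r(X₁) + r(X₂).

On the other hand,

  f(Y₁) + f(U) ≤ f(X₁) + f(A₂),

  f(Y₂) + f(U−X₂) ≤ f(X₂) + f(U),

  f(A₂) = w(e) ≤ w(e′) ≤ f(U−X₂),

where the last inequality holds because e′ leaves U − X₂. Summing gives f(Y₁) + f(Y₂) ≤ f(X₁) + f(X₂). Thus h(Y₁) + h(Y₂) ≥ h(X₁) + h(X₂). But Y_i ⊆ X_i − {a₁} for both i, which contradicts essentiality. □

### 4.2 Chains of Clusters

Link C(e) to the half to which e points, if there is one. By Lemma 4.5, this partitions the clusters into *chains*

  Q = (C₀ ⊂ C₁ ⊂ … ⊂ C_ℓ).

For i ≥ 1 we have C_i = C(e_i), where e_i points to C_{i−1} and not to the other half H_i = C_i − C_{i−1}. We attach the following objects to Q.

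- If C₀ is a singleton, let z_Q = C₀. Otherwise C₀ = C(e) for an edge e that points to neither half, and we let z_Q = e.
- If C_ℓ ≠ V⁺, let e_Q be the edge such that C_ℓ is a half of C(e_Q), and let p_Q be its end outside C_ℓ. This edge does not point to C_ℓ.
- If C_ℓ = V⁺, let p_Q = s, and regard the statement "e_Q ⊆ X" as false.

For every essential set X,

  z_Q ⊆ X implies C₀ ⊆ X, and e_Q ⊆ X implies C_ℓ ⊆ X.  (6)

A subtree containing z_Q contains p_Q if and only if it contains e_Q. Let ℱ_Q be the family of essential sets that contain z_Q but not p_Q. It is closed under union by Lemma 4.2(ii).

**Lemma 4.6.** (i) If an essential set X meets C₀ and a_X ∈ C_ℓ, then K(X) meets C₀.

(ii) For X ∈ ℱ_Q, the core K(X) is the largest C_i contained in X.

(iii) For each i ≥ 1, some essential set contains H_i, meets C₀ and splits C_{i−1}.

*Proof.* (i) We may assume a_X ∈ H_i for some i ≥ 1. Since X is a subtree meeting C₀, it contains e_i. It does not split H_i, because e_i does not point to H_i. It does not split C_{i−1}, by Lemma 4.4(i). Hence C_i ⊆ X, and so C_i ⊆ K(X).

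(ii) We first show K(X) ⊆ C_ℓ. This is clear if C_ℓ = V⁺. Otherwise X splits C(e_Q), so a_X ∈ C(e_Q). Since X is a subtree that meets C_ℓ and avoids p_Q, it misses the other half of C(e_Q). The inclusion follows.

By (i), K(X) meets C₀. By (6), C₀ ⊆ X, so the maximality of the core gives C₀ ⊆ K(X). The clusters between C₀ and C_ℓ are the C_i, and maximality proves the assertion.

(iii) We use induction on i. There is an essential set X ⊇ e_i that splits C_{i−1}. By Lemma 4.4(i), it contains H_i. If it meets C₀, we are done.

Otherwise let j be the least index with X∩C_j ≠ ∅. Then 1 ≤ j < i, and X meets H_j and misses C_{j−1}. Let X′ be the set given by induction for j. Then X∪X′ is essential by Lemma 4.2(ii). It contains H_i, meets C₀, and does not contain C_{j−1}. □

The next lemma says that the drop of the requirement seen in our example cannot occur within one chain.

**Lemma 4.7.** If Y, Z ∈ ℱ_Q and K(Y) ⊆ K(Z), then the leading pair of Y is not higher than that of Z.

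*Proof.* Fix Z. Among the sets Y ∈ ℱ_Q with K(Y) ⊆ K(Z), choose one whose leading pair (a,b) is highest. Suppose that this pair is higher than the leading pair of Z.

Since a ∈ K(Z), Lemma 4.4(iii) gives b ∈ K(Z). Hence b ∈ H_i for some i with K(Y) ⊆ C_{i−1} and C_i ⊆ K(Z). Take X from Lemma 4.6(iii) for this i. Then b ∈ X, a_X ∈ C_{i−1}, and K(X) ⊊ C_{i−1}.

We claim that the leading pair of X is higher than (a,b). If a ∈ X, this follows from Lemma 4.4(ii), because the smallest cluster containing a and b is C_i, and C_i ⊄ X. If a ∉ X, then X separates a from b. This pair is not the leading pair of X, because a_X ∈ C_{i−1} and b ∉ C_{i−1}. The claim follows.

By Lemma 4.6(i), one of two cases occurs.

(Case 1) C₀ ⊆ K(X). Then z_Q ⊆ X. Also p_Q ∉ X by (6), since X splits C_{i−1}. Thus X ∈ ℱ_Q and K(X) ⊆ K(Z), contrary to the choice of Y.

(Case 2) K(X) ⊊ C₀. Then a_X ∈ Y. Since Y separates no pair higher than (a,b), we also have b_X ∈ Y. Hence r(Y−X) ≥ r(X). Moreover, X − Y contains b and not a, so r(X−Y) ≥ r(Y). This contradicts Lemma 4.2(i). □

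The cores of the members of ℱ_Q are nested. So two members with the same unordered leading pair contain the same vertex of it. List the leading pairs that occur in ℱ_Q, from lowest to highest, as

  (a₁,b₁), …, (a_κ,b_κ).

Here κ = 0 if ℱ_Q is empty. By Lemmas 4.4(iii) and 4.6(ii), κ ≤ ℓ+1 and a₁,…,a_κ ∈ C_ℓ. Put t_j = d₂(a_j,b_j), t₀ = 0 and a_{κ+1} = p_Q.

Let U_j be the union of the members of ℱ_Q with leading pair (a_j,b_j). A pair separated by a union is separated by one of its members. Hence U_j belongs to ℱ_Q and has the same leading pair. Let y_j be the edge leaving U_j on the path from a_j to b_j.

**Lemma 4.8.** (i) If X ∈ ℱ_Q has leading pair (a_i,b_i), then for 1 ≤ j ≤ κ+1 we have a_j ∈ X if and only if j ≤ i.

(ii) For 1 ≤ j ≤ κ, every essential set containing y_j contains a_{j+1}.

*Proof.* (i) The cases j = i and j = κ+1 are clear. If j < i, then Lemma 4.7 and the nesting of the cores give a_j ∈ K(U_j) ⊆ K(X).

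Let i < j ≤ κ, and suppose a_j ∈ X. Then b_j ∈ X. So X∪U_j ∈ ℱ_Q separates neither (a_j,b_j) nor any higher pair. Its core contains K(U_j) by Lemma 4.6(ii), which contradicts Lemma 4.7.

(ii) Let X ⊇ y_j be essential. Then Z = X∪U_j is essential and properly contains U_j. If p_Q ∈ Z, then Z contains C_ℓ ∪ {p_Q} by (6), and hence contains a_{j+1}.

Otherwise Z ∈ ℱ_Q. By Lemma 4.7 and the definition of U_j, its leading pair is higher than (a_j,b_j). So a_{j+1} ∈ Z by (i).

In both cases a_{j+1} ∈ X, because a_{j+1} ∉ U_j by (i). □

### 4.3 Construction of the Quadratic Function

*Proof of Theorem 4.1.* The first assertion is Lemma 4.3(i). For a subtree X and a chain Q, define

  φ_Q(X) = Σ_{j=1}^{κ} (t_j − t_{j−1}) ( [z_Q ∪ {a_j} ⊆ X] − [e_Q ⊆ X] ),

  ψ_Q(X) = [e_Q ⊆ X] − [e_Q ∪ z_Q ⊆ X] + Σ_{j=1}^{κ} ( [y_j ⊆ X] − [y_j ∪ {a_{j+1}} ⊆ X] ).

Here κ, t_j, a_j and y_j are those of Q, and terms involving e_Q are zero if C_ℓ = V⁺. Let L be the sum of the values t_κ over all chains, and set

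  g(X) = Σ_Q φ_Q(X) − L Σ_Q ψ_Q(X).  (7)

*The form of g.* Each indicator in (7) refers to a union of at most two sets, each a vertex or an edge of T. The smallest connected subgraph of T containing such a union is a path. A subtree contains the union if and only if it contains the ends of this path. So on subtrees each indicator is a monomial of degree at most two, or is zero if an end is s.

Negative coefficients occur only at [e_Q ⊆ X] and [y_j ⊆ X], which refer to edges of T. Thus (7) agrees on subtrees with a T-quadratic function. It has O(n) terms, since κ ≤ ℓ+1 and the chains partition the clusters.

*Comparison with r.* Each ψ_Q(X) is a nonnegative integer. It is zero for essential X, by (6) and Lemma 4.8(ii). If some ψ_Q(X) is positive, then g(X) ≤ 0 ≤ r(X), because φ_Q ≤ t_κ for every chain. So let X be a subtree on which all ψ_Q vanish.

Then [z_Q ⊆ X] − [e_Q ⊆ X] is 0 or 1 for every chain. As Q varies, z_Q runs once through every singleton and every edge that points to neither half. The edge e_Q runs twice through these edges and once through all other edges. Hence

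  Σ_Q ( [z_Q ⊆ X] − [e_Q ⊆ X] ) = |X| − (the number of edges inside X) = 1.

So exactly one chain Q has z_Q ⊆ X and e_Q ⊄ X. For this chain p_Q ∉ X.

For any other chain Q′, the set X contains both of z_{Q′} and e_{Q′}, or neither. If it contains neither, then φ_{Q′}(X) = 0. If it contains both, then φ_{Q′}(X) ≤ 0, with equality for essential X by (6). Therefore, in the notation of Q,

  g(X) ≤ Σ_{j ≤ κ, a_j ∈ X} (t_j − t_{j−1}),  (8)

with equality if X is essential.

If X is essential, then X ∈ ℱ_Q, and Lemma 4.8(i) shows that the right side of (8) is r(X).

In general, if the sum is empty then g(X) ≤ 0 ≤ r(X). Otherwise let j be its largest index. Then a_{j+1} ∉ X, so ψ_Q(X) = 0 gives y_j ⊄ X. The subtree X contains a_j, and y_j lies on the path from a_j to b_j. Hence b_j ∉ X, and r(X) ≥ t_j ≥ g(X).

*Computation.* We first list the maximal essential subsets of a given W ⊆ V. They are disjoint by Lemma 4.2(ii).

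For each u ∈ W and v ∈ V⁺ − {u}, one maximum flow computation gives the smallest minimizer of f among the sets X with u ∈ X ⊆ W − {v}. If W has a deficient subset, then every minimum-cardinality maximizer of h over the subsets of W is among these candidates: it is the candidate for its own leading pair. Such a maximizer Z is a maximal essential subset of W. We record Z and repeat with W − Z, until no candidate is deficient.

We can therefore find, for nonempty A, the largest essential set X with A ⊆ X ⊆ W, or decide that none exists. This gives everything in (7):

- An edge e points to a half C if and only if, for some v ∈ C, an essential set contains e and avoids v.
- By Lemmas 4.7 and 4.8(i), U_j is the largest essential set that contains z_Q and avoids p_Q and a_{j+1}. So U_κ, U_{κ−1}, … are found in turn, until no such set remains.

All of this takes polynomial time. □

*Proof of Theorem 2.3.* An SL instance is an EN instance with d₂(v,s) = d₂(s,v) = d₁(v) and all other demands zero.

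Given an EN instance, take T and g from Theorem 4.1. Then x ≥ 0 is a cover if and only if

  x(X) ≥ g(X) − f_G(X) for every subtree X.  (9)

Indeed, these inequalities hold for covers because g ≤ r on subtrees, and they include the constraints of all essential sets. Apply Lemma 3.1 to g. Add the edges of G to the resulting SL instance, and add them as pairs of opposite arcs to the resulting DSL instance. Each deficiency decreases by f_G ≥ 0. By (3), the covers of both instances are given by (9).

Finally, given a DSL instance, take T from Theorem 2.2. Essential sets are in-solid, and hence are subtrees. For a subtree X, the deficiency k − ρ_D(X) equals

  k( |X| − the number of edges of T inside X ) − Σ_{v∈X} ρ_D({v}) + (the capacity of the arcs inside X).

This is T-quadratic with O(m+n) terms, so Lemma 3.1 gives an SL instance with the same covers.

Composing these conversions proves the theorem. □

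With β ≡ M in Lemma 3.1, integer data bounded by Δ ≥ 1 are converted into half-integers bounded by Δ times a polynomial in m+n.

## 5. Tree Hypergraphs Defined by Flows

Undirected graphs on V⁺ do not realize every Sperner tree hypergraph. For an SL instance, 𝒲(f,r) is determined by the signs of the at most n2ⁿ linear forms d₁(v) − f_G(X) in O(n²) variables. So only 2^{O(n³)} families arise. On the other hand, every family of ⌊n/2⌋-element sets with a common vertex is a Sperner tree hypergraph, and there are doubly exponentially many of these. We now show that auxiliary vertices remove this obstacle for Problem (1).

A *flow test* (D_j, v_j, k_j) consists of a capacitated digraph D_j on a set V_j not containing s, a vertex v_j ∈ V_j ∩ V, and a number k_j > 0. A set Y ⊆ V_j is *violated* if v_j ∈ Y and ρ_{D_j}(Y) < k_j. A set R ⊆ V *passes* the test if it meets every violated set. Equivalently, v_j ∈ R or R ∩ V_j can send k_j units of flow to v_j.

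For a list of tests, let ℰ be the family of minimal sets of the form Y∩V, with Y violated in some test.

**Theorem 5.1.** Suppose that ℰ is a tree hypergraph and that a basic tree is given. One can construct in polynomial time an SL instance whose vertices are s, the elements of V, and a copy of V_j for each test j, such that:

(i) A set R ⊆ V is feasible if and only if it passes all tests.

(ii) A feasible set stays feasible when, for all j, its vertices in the copy of V_j are replaced by v_j.

The number of edges is linear in n plus the total number of vertices and arcs of the tests.

*Proof.* Write u^j for the copy of u ∈ V_j. Root the basic tree arbitrarily. Extend it by making the copy of v_j a child of v_j, and making all other u^j children of that copy. For a vertex set X, put X_j = {u ∈ V_j | u^j ∈ X} and

  g(X) = Σ_j ( k_j [v_j ∈ X_j] − ρ_{D_j}(X_j) − k_j |(X_j ∩ V) − X| ).

This is a quadratic function whose coefficients of degree two are all nonnegative. Apply Lemma 3.1 to it.

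Suppose that R ⊆ V passes all tests, and let X be deficient. Some summand of g(X) is positive. For that j, the set X_j is violated and X_j∩V ⊆ X. Hence R meets X, and so R is feasible.

Conversely, let R′ be feasible, and let R ⊆ V arise from R′ by the replacement in (ii). Let E = Y∩V ∈ ℰ, where Y is violated in test j. Then X = E ∪ {u^j | u ∈ Y} is a subtree, and g(X) = k_j − ρ_{D_j}(Y) > 0. So R′ meets X. Since v_j ∈ E, the set R meets E. Thus R passes all tests. This proves both (i) and (ii). □

For example, consider directed source location with a uniform demand k for incoming flow and a uniform demand l for outgoing flow [2, 8, 10]. It is described by at most 2n tests. Its minimal violated sets are in-solid or out-solid, so Theorem 2.2 supplies a basic tree. It therefore reduces to undirected source location on O(n²) vertices.

**Corollary 5.2.** Consider any run of the leaf-scanning algorithm of [14] on a posi-modular system with a modulotone requirement. There is an SL instance with Σ_{E∈𝒲(f,r)} |E| auxiliary vertices on which the algorithm of [15] first deletes all auxiliary vertices, and then scans V in the same order and makes the same decisions.

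*Proof.* For each E ∈ 𝒲(f,r), take a test with vertex set E, any v_j ∈ E, unit arcs to v_j from the other vertices, and k_j = 1. Its only violated set is E.

Root the basic tree used in the run at the vertex scanned last. Then every vertex is scanned before its parent. In the extended tree of Theorem 5.1, order the auxiliary vertices first, children before parents, and then order V as in the run. By Lemma 3.1, the demands can be made strictly increasing in this order.

Since V is feasible, all auxiliary vertices are deleted. By Theorem 5.1(i), each later feasibility check has the same answer as in the given run. □

## 6. Concluding Remarks

We have shown that, with one source fixed in advance, undirected source location, the undirected external network problem, and directed source location with a uniform incoming demand define one class of polyhedra. For these networks, π-monotonicity restricts the description of an instance but not its set of solutions.

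The conversions compute a basic tree along the way, so they do not by themselves give faster algorithms for Problem (1). They also enlarge the demands by a polynomial factor. We do not know whether the new demands can be bounded in terms of the old demands alone while the capacities remain half-integral; such a bound would transfer algorithms for small demands among the three problems. We also leave open whether the feasible sets of the directed problem with both demands k and l can be realized without auxiliary vertices.

## References

[1] K. Arata, S. Iwata, K. Makino, and S. Fujishige, Locating sources to meet flow demands in undirected networks, Journal of Algorithms 42 (2002), 54–68.

[2] M. Bárász, J. Becker, and A. Frank, An algorithm for source location in directed graphs, Operations Research Letters 33 (2005), 221–230.

[3] R. Cen, W. He, J. Li, and D. Panigrahi, Steiner connectivity augmentation and splitting-off in poly-logarithmic maximum flows, Proceedings of SODA 2023; arXiv:2211.05769.

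[4] C. K. Cheng and T. C. Hu, Ancestor tree for arbitrary multi-terminal cut functions, Annals of Operations Research 33 (1991), 199–213.

[5] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM Journal on Discrete Mathematics 5 (1992), 25–53.

[6] R. E. Gomory and T. C. Hu, Multi-terminal network flows, Journal of the Society for Industrial and Applied Mathematics 9 (1961), 551–570.

[7] J. van den Heuvel and M. Johnson, The external network problem with edge- or arc-connectivity requirements, Proceedings of the 1st Workshop on Combinatorial and Algorithmic Aspects of Networking, 2004, 114–126.

[8] J. van den Heuvel and M. Johnson, Transversals of subtree hypergraphs and the source location problem in digraphs, Networks 51 (2008), 113–119.

[9] T. Ishii and K. Makino, Posi-modular systems with modulotone requirements under permutation constraints, IPSJ SIG Technical Report 2009-AL-127, No. 5, 2009.

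[10] H. Ito, K. Makino, K. Arata, S. Honami, Y. Itatsu, and S. Fujishige, Source location problem with flow requirements in directed networks, Optimization Methods and Software 18 (2003), 427–435.

[11] H. Nagamochi and T. Ibaraki, Polyhedral structure of submodular and posi-modular systems, Discrete Applied Mathematics 107 (2000), 165–189.

[12] J.-C. Picard and H. D. Ratliff, Minimum cuts and related problems, Networks 5 (1975), 357–370.

[13] M. Sakashita, K. Makino, and S. Fujishige, Minimum cost source location problems with flow requirements, Algorithmica 50 (2008), 555–583.

[14] M. Sakashita, K. Makino, H. Nagamochi, and S. Fujishige, Minimum transversals in posi-modular systems, SIAM Journal on Discrete Mathematics 23 (2009), 858–871.

[15] H. Tamura, H. Sugawara, M. Sengoku, and S. Shinoda, Plural cover problem on undirected flow networks, IEICE Transactions J81-A (1998), 863–869 (in Japanese).
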